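\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{indentfirst}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{The Mafia game with yes-or-no questions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Mafia (or Werewolf) game, $m$ mafia members hide among $n$ players. One player is lynched every day and one is killed every night. Uninformed citizens can do no better than lynch at random, and they lose when $m\gg\sqrt n$.

We let the citizens put yes-or-no questions to the coordinator, who answers truthfully and in public. For $\sqrt n\ll m\ll n$ we ask how many questions they need in order to win. If the questions may be asked at any time, there is a sharp threshold at $m^2/(2n\ln 2)$. If they must be asked before the game, $(4+o(1))m^2/n$ questions suffice, provided that the victims' factions are revealed and $m\gg\sqrt n\ln n$.

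The main result is a lower bound. If the factions are not revealed, and the mafia is allowed to kill its own members, then the sharp threshold for questions asked before the game is $m$. In that case no information is asymptotically cheaper than a list of half of the players containing the whole mafia.
\end{abstract}

\section{Introduction}
\label{s:introduction}

Mafia is a game between a small group whose members know each other and a large group whose members do not. Migda{\l} \cite{Migdal} solved the model in which every lynch is random, and found a closed form for the mafia winning-chance $w(n,m)$. The game is balanced when $m$ is of order $\sqrt n$. In his closing remarks he points out that real citizens acquire some information, and suggests a mathematical study of its effect.

In this paper we ask how far information can improve on the random lynch. We give the citizens a budget of $b$ yes-or-no questions about the mafia, and let them choose the best ones. We address three problems:
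\begin{itemize}
\item How many questions are needed to defeat a mafia of size $m$?
\item Does it matter when they are asked?
\item Does it matter whether the faction of a victim is revealed?
\end{itemize}
Revealing the faction is one of the rules in \cite{Migdal}, but it has no effect on $w(n,m)$. With questions it can change the answer by a power of $n$. For $\sqrt n\ll m\ll n$ the required number of questions is, up to a factor $1+o(1)$, as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}\hline
Questions asked & Factions revealed & Factions not revealed\\ \hline\hline
at any time & $\frac{m^2}{2n\ln2}$ & $\frac{m^2}{2n\ln2}$\\ \hline
in advance & between $\frac{m^2}{2n\ln2}$ and $\frac{4m^2}{n}$ & $m$\\ \hline
\end{tabular}
\end{center}
The bound $4m^2/n$ is proved for $m\gg\sqrt n\ln n$. The lower bound $m$ assumes that the mafia may kill its own members. For example, a mafia of size $n^{2/3}$ costs about $n^{1/3}$ questions in three of the cases, and $n^{2/3}$ in the fourth.

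Most of the work goes into the fourth case. There we show that any lynching rule, however adaptive, has a non-negligible chance against at most a fraction $2^{-(1-o(1))m}$ of the possible mafias.

The square-root law is due to Braverman, Etesami and Mossel \cite{BEM}; see also Yao \cite{Yao}. It is also shown in \cite{BEM} that one detective, helped by private communication, makes the balanced mafia size linear. That detective collects of order $n$ secret answers. Wang \cite{Wang} studies when a detective should speak, under rules which do not announce the identity of a lynched player and allow the mafia to kill its own members. Stock and da Silva \cite{Stock} simulate a model of accumulating suspicion. Huang and Xiao \cite{Huang} note the Gaussian limit of Migda{\l}'s formula for even $n$ and use the formula as a baseline for experiments. We know of no earlier bounds on the number of bits that the citizens need.

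The main outside tool is the container algorithm of Campos and Samotij \cite{CS}. Containers have been applied to positional games before, see e.g.\ \cite{Hancock}. Our upper bounds use two standard devices of coding theory, random lists and random parity checks.

In Section~\ref{s:model} we fix the rules. Section~\ref{s:anytime} treats questions asked at any time. Section~\ref{s:advance} gives the protocols for questions asked in advance and states the lower bound. Section~\ref{s:qualitative} collects general properties of lynching rules. Sections~\ref{s:dense} and~\ref{s:evolution} construct strategies for a dense and for a sparse mafia, and Section~\ref{s:general} completes the proof. Section~\ref{s:remarks} lists what remains open. Two estimates are derived in Appendices~\ref{a:lynch} and~\ref{a:moment}.

\section{Model}
\label{s:model}

We use the following rules.
\begin{itemize}
\item The mafia is a uniformly random set $S$ of $m$ out of $n$ players. Its members know $S$. A citizen knows only that he is a citizen.
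\item Each day there is a public debate, in which simultaneous announcements are allowed. Then one player is lynched by plurality vote, with ties broken at random.
\item Each night the mafia kills one living player, possibly its own member.
\item The game starts with a day. A group wins when the other one is extinct.
\item In the \emph{open} game the faction of every victim is announced. In the \emph{closed} game it is not.
\item The citizens follow a protocol which is known to the mafia. As a function of the public record, the protocol puts at most $b$ yes-or-no questions about $S$ to the coordinator. The answers are true and public.
\item Questions are allowed either \emph{at any time}, or only \emph{in advance}, that is, before the first lynch.
\end{itemize}
The citizens' winning-chance is that of their best protocol against the best reply. We put no limits on computation. In Theorems~\ref{t:anytime}--\ref{t:closed}, $\eps\in(0,1)$ is fixed and
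\begin{align}
n\to\infty,\qquad \mu:=\frac{m^2}{n}\to\infty,\qquad \frac mn\to0.\label{e:regime}
\end{align}

The players can produce public random choices by adding simultaneously announced random numbers modulo a given integer \cite{BEM,Migdal}. While the citizens hold a strict majority, they can lynch whomever their protocol selects.

We need two facts about the random lynch. The first is a law of large numbers, derived in Appendix~\ref{a:lynch}. Fix $c>4$, and let the citizens lynch at random. With probability $1-o(1)$, on every day with $k\ge c\mu$ living players,
\begin{align}
\text{the number of living mafia members is at most }(1+o(1))\sqrt{k\mu}.\label{e:lln}
\end{align}
In particular the citizens keep their majority during all these days.

The second fact is
\begin{align}
1-w(n,m)\le e^{-m^2/2n}.\label{e:tail}
\end{align}
For even $n$, the closed form in \cite[Sec.~6]{Migdal} reads
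\begin{align*}
1-w(n,m)=\sum_{i=0}^m\binom mi(-1)^i\prod_{j=1}^{n/2}\Big(1-\frac i{2j}\Big)
=[z^n]\,\frac{(1-\sqrt{1-z^2})^m}{1-z^2}.
\end{align*}
The function $(1-\sqrt{1-z^2})/z$ generates the time at which a simple random walk first reaches $1$. So the right-hand side is the probability that the walk reaches $m$ within $n-m$ steps, and \eqref{e:tail} follows from the maximal form of Hoeffding's inequality. For odd $n$ we use $w(n,m)\ge w(n-1,m)$, see \cite[Sec.~4]{Migdal}.

\section{Game with questions at any time}
\label{s:anytime}

\begin{theorem}\label{t:anytime}
Assume \eqref{e:regime} and allow questions at any time, in the open or the closed game. The citizens' winning-chance tends to $0$ if $b\le(1-\eps)\mu/(2\ln2)$, and to $1$ if $b\ge(1+\eps)\mu/(2\ln2)$.
\end{theorem}

\begin{proof}
Let the mafia members speak and vote as citizens would, and kill a uniformly random citizen every night. If the answers were fair coin tosses, the living mafia members would always form a uniformly random subset of the living players, given their number. The citizens would then win with probability $1-w(n,m)$. Every course of the real game occurs in the coin-tossing game with at least $2^{-b}$ times its real probability. By \eqref{e:tail}, the real winning-chance is at most $2^be^{-\mu/2}$. This proves the first claim.

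For the second, put $\mu'=(1+\eps/2)\mu$. For $x>0$ let $n_x$ be the least integer of the same parity as $n$ with $n_x\ge(x^2+2x)\mu'$. Say that the game is \emph{at level $x$} if a day starts with $n_x$ players, at most $x\mu'$ of them in the mafia. Fix $x_1>4/\eps$. By \eqref{e:lln}, random lynching reaches level $x_1$ with probability $1-o(1)$. The citizens then descend to a small fixed level $x_0$, in equal steps of a fixed size $\eta<x_0^2/4$.

The step from $x$ to $x-\eta$ lasts $\ell=(n_x-n_{x-\eta})/2=\eta(1+x-\eta/2)\mu'+O(1)$ days. Call a list of $\ell$ living players \emph{good} if at most $(x-\eta)\mu'$ living mafia members are outside it. A uniformly random list is least likely to be good when there are $M=\lfloor x\mu'\rfloor$ mafia members. With $k=M-\lfloor(x-\eta)\mu'\rfloor$, it is good with probability at least
\begin{align*}
\pi=\binom\ell k\Big(\frac{M-k}{n_x}\Big)^k\Big(\frac{n_x-M-\ell}{n_x}\Big)^{\ell-k}
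=\exp\Big[-\mu'\big(\eta f(x)+O(\eta^2)+o(1)\big)\Big].
\end{align*}
Here we used Stirling's formula, the implied constant depends only on $x_0$ and $x_1$, and
\begin{align*}
f(x)=x\ln x+(1+x)\ln(2+x)-(1+2x)\ln(1+x).
\end{align*}
The citizens publicly draw $\lceil\mu/\pi\rceil$ lists. With probability $1-o(1)$ one of them is good, and its index costs $\log_2(1/\pi)+o(\mu)$ questions. They lynch its members, and lynch arbitrarily if it runs out early. Their majority is safe, because $(x-\eta)^2>2\eta$ gives $n_{x-\eta}>2x\mu'$. At level $x_0$ they ask about every living player. Then they lynch a mafia member each day and win.

The function $f$ is nonnegative, being $1+x$ times the relative entropy of a coin of bias $1/(1+x)$ with respect to one of bias $1/(2+x)$. Moreover
\begin{align*}
\int_0^\infty f(x)\,dx=\left[\frac{x^2}2\ln\frac{x(2+x)}{(1+x)^2}+x\ln\frac{2+x}{1+x}\right]_0^\infty=\frac12.
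\end{align*}
So at most $\mu'\big(\frac1{2\ln2}+x_0^2+2x_0+O(\eta)+o(1)\big)$ questions are asked. It remains to take first $x_0$, and then $\eta$, small enough.
\end{proof}

\section{Game with questions in advance}
\label{s:advance}

The protocol above asks nothing until only $O(\mu)$ players are left. Before the game nobody knows who they will be. In the open game this hardly matters, since the dead can be subtracted from a parity check.

\begin{theorem}\label{t:open}
Assume \eqref{e:regime} and $m/(\sqrt n\ln n)\to\infty$. In the open game, with $b=\lceil(4+\eps)\mu\rceil$ questions in advance, the citizens' winning-chance tends to $1$.
\end{theorem}

\begin{proof}
The citizens draw a uniformly random linear map $\Phi:\mathbb F_2^n\to\mathbb F_2^b$ and ask for $\Phi(\mathbf 1_S)$. For a set $W$ of players, let $V_W$ be the space of vectors in $\ker\Phi$ supported in $W$. Put
\begin{align*}
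k=\lfloor(4+\eps/2)\mu\rfloor,\qquad d=\frac b{2\log_2n},\qquad r=\Big\lceil\frac{2k\log_2n}{b-k}\Big\rceil=O(\ln n).
\end{align*}
The probability that $\ker\Phi$ contains a nonzero vector of weight at most $d$ is at most $n^d2^{-b}=2^{-b/2}$. The probability that $\dim V_W\ge r$ for some $W$ of size $k$ is at most $n^k2^{kr}2^{-br}\le n^{-k}$. Assume that neither happens.

The citizens lynch at random until about $(4+\eps/4)\mu$ players remain. By \eqref{e:lln} they keep their majority. Let $W$ be the current set of living players. Once $|W|\le k$, and as long as $V_W\ne0$, a lynch hits the support of a given nonzero vector of $V_W$ with probability at least $d/k\ge1/(2\log_2n)$. Such a hit lowers $\dim V_W$, and no death raises it. So $V_W$ vanishes after an expected $O(\ln^2n)$ further days, while $\eps\mu/8-O(1)\gg\ln^2n$ days are available.

When $V_W=0$, the answers and the factions of the dead determine $S$, and the citizens win.
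\end{proof}

In the closed game the first unidentified victim spoils a parity check. We will show that no other kind of question can take its place.

\begin{theorem}\label{t:closed}
Assume \eqref{e:regime}. Consider the closed game with questions in advance, in which the mafia may kill its own members. The citizens' winning-chance tends to $0$ if $b\le(1-\eps)m$, and to $1$ if $b\ge(1+\eps)m$.
\end{theorem}

The second claim is easy. A random list of $k=\lfloor(n-1)/2\rfloor$ players contains $S$ with probability at least $((k-m)/n)^m=2^{-(1+o(1))m}$. The citizens draw $2^b$ lists, ask for the index of one containing $S$, and lynch its members. After $t$ turns at most $k-t$ of the $n-2t$ living players are in the mafia, so the citizens keep their majority and win.

The first claim is proved in Sections~\ref{s:qualitative}--\ref{s:general}.

\section{Qualitative properties of lynching rules}
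\label{s:qualitative}

Suppose that the questions have been answered, and that the mafia members speak and vote as citizens would. In the closed game the law of the next lynch is then a function of the ordered list of earlier victims, and does not otherwise depend on $S$. We call any such function $\sigma$ a \emph{rule}. We extend it arbitrarily to all lists of victims and continue the play until one player is left. The mafia wins exactly when this player is in $S$.

For any set $S$ of players, let $u_\sigma(S)$ be the largest probability with which the night kills can make the last player belong to $S$. From now on the play may start with a day or with a night, and all estimates are uniform in $\sigma$ and in this choice. Two properties follow from the definition.
\begin{itemize}
\item If $S'\subseteq S$, then $u_\sigma(S')\le u_\sigma(S)$. This is where we use the mafia's right to kill any player.
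\item Let the mafia play in any way until some moment. If $W$ is the set of living players and $\sigma'$ is the continuation of $\sigma$ at that moment, then $u_\sigma(S)\ge\E\,u_{\sigma'}(S\cap W)$.
\end{itemize}
Let $0<\eps<1/3$ and $\delta=\eps/100$. We call $S$ \emph{$\eps$-defeated} if $u_\sigma(S)\le1-\eps$. Subsets of $\eps$-defeated sets are $\eps$-defeated.

\subsection{Containers}

Call a random subset $X$ of a set $K$ \emph{$p$-full on $K$} if for every $v\in K$
\begin{align*}
P\big(v\in X\mid X\setminus\{v\}\big)\le p\qquad\text{and}\qquad P(v\in X)\ge(1-\delta)p.
\end{align*}
The next lemma comes from the algorithm of Campos and Samotij \cite[Sec.~4]{CS}. We repeat their argument in the form that we need.

\begin{lemma}\label{l:cont}
Let $0<p\le1/2$. For every $\eps$-defeated set $S$ there are sets $T$ and $K(T)$, the second determined by the first, such that
\begin{align*}
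T\subseteq S\subseteq T\cup K(T),\qquad |T|\le2pn/\delta,
\end{align*}
and some $p$-full random set on $K(T)$ takes only $\eps$-defeated values.
\end{lemma}

\begin{proof}
Start with $T=\emptyset$ and with $K$ the set of all players. Put $\lambda=p/(1-p)$. Give weight $\lambda^{|A|}$ to each $A\subseteq K$ for which $T\cup A$ is $\eps$-defeated. Let $Z$ be the total weight, and draw $X$ according to the weights. Then $X$ is $\eps$-defeated, and $P(v\in X\mid X\setminus\{v\})$ is $p$ or $0$.

If $P(v\in X)<(1-\delta)p$ for some $v\in K$, take the first such $v$ and remove it from $K$. If $v\in S$, also add it to $T$. Repeat until $X$ is $p$-full. The whole run can be reconstructed from the final $T$.

No step increases $Z$, and adding $v$ to $T$ multiplies $Z$ by $P(v\in X)/\lambda<1-\delta$. At the start $Z\le(1-p)^{-n}\le e^{2pn}$, and always $Z\ge1$. Hence $\delta|T|\le2pn$.
\end{proof}

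To bound $|K(T)|$ we must therefore show that a mafia which is $p$-full on clearly more than half of the players usually wins.

\subsection{Game with pairs}

Such a mafia cannot always obtain a majority early. Suppose that at nightfall the players form pairs, each with at most one mafia member, and that the citizens always lynch the partner of the night victim. Then the mafia never has more than half of the players at nightfall. So we treat pairs separately. In the next section we reduce all other dependence to them.

\begin{lemma}\label{l:pairs}
Fix $\rho\in(0,1)$. Let $N$ players be divided into blocks of size one or two. Let $X$ be a random set whose restrictions to the blocks are independent, with $P(v\in X)\ge\rho$ for all $v$. Then $\E\,u_\sigma(X)\to1$ uniformly as $N\to\infty$.
\end{lemma}

\begin{proof}
We begin with a claim. \emph{Mark the blocks independently with probability $\rho$. Using only the marks and its own coins, the mafia can reach, with probability $1-o(1)$, a night on which $\Omega(N)$ players are alive, all in marked blocks.}

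Give the blocks independent uniform labels in $[0,1]$, the marked blocks being those with labels at most $\rho$. The mafia kills in decreasing order of labels. Consider the first night on which all surviving labels are at most $s$. Given the history, they are independent and uniform on $[0,s]$. If there are $k$ of them, with $k$ large, then with probability $1-o(1)$ at most $k/8$ exceed $\max(0.9s,\rho)$. Removing these blocks takes at most $k/4$ turns, in which lynches destroy at most $k/4$ others. So at least $k/2$ blocks remain. A bounded number of such stages proves the claim.

By deleting elements of $X$ at random, we may assume that $X$ has at most one element in each block and that $P(v\in X)=\rho/2$ for all $v$. Give each block of size one an imaginary second player, dead from the start. Then $X$ can be generated by marking blocks with probability $\rho$ and selecting one player of each marked block by a fair coin.

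Apply the claim. We reach a night with $a$ lone players and $c$ intact pairs, where $a+2c=\Omega(N)$. All their blocks are marked, and the fair coins have not influenced the play.

Suppose that $a\ge c/4$. The mafia breaks an intact pair every night, ignoring the coins. A night creates a lone player and a day removes at most one. So we reach a night with no intact pairs and at least $a$ players, each in $X$ independently with probability $1/2$. By the claim, with membership in $X$ as the mark, the mafia wins with probability $1-o(1)$.

Suppose that $a<c/4$. The mafia kills a lone player outside $X$ every night, as long as there is one. A lynch creates a new such player only by hitting the element of $X$ in an intact pair. This has conditional probability at most $1/2$, because the coins of intact pairs are still unused. For this procedure to last $c$ nights, $c-1$ lynches must create more than $3c/4$ such players, which has probability $o(1)$. Otherwise we reach a night on which some pair is intact and all lone players are in $X$. At least half of the living players are then in $X$. By killing outside $X$ the mafia has a strict majority every morning, and so the last player is in $X$.
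\end{proof}

\section{Game with a dense mafia}
\label{s:dense}

\begin{lemma}\label{l:dense}
Fix $\eps\in(0,1/3)$ and $p\in(0,1/2]$, and let $n$ be large. If $X$ is $p$-full on $K$ and $|K|\ge(1/2+\eps)n$, then $\E\,u_\sigma(X)>1-\eps$.
\end{lemma}

The idea is that random night kills destroy any given family of $o(n^{3/2})$ triples of players, whatever the citizens do. This is in the spirit of the Erd\H{o}s--Selfridge theorem \cite{ES}. We choose the triples by an entropy argument of the kind used for regularity lemmas \cite{Tao}.

\begin{proof}
Fix $N$ so that Lemma~\ref{l:pairs}, with $\rho=p/2$, gives at least $1-\eps/4$ for any number of players not below $N/2-1$. Put $L=\lceil16N/\eps^2\rceil$, $r_0=0$ and $r_{i+1}=N(r_i+1)$. Write $X_A=X\cap A$, and let $H$ be entropy in natural units. For $A\subseteq K$ of size one or two, and $0\le i\le L$, define
\begin{align*}
h_i(A)=\min\big\{H(X_A\mid X_\Gamma):\ \Gamma\subseteq K\setminus A,\ |\Gamma|\le r_i\big\}\in[0,2].
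\end{align*}
Let $\Gamma_i(A)$ attain the minimum, and let $\Gamma(A)=\bigcup_i\Gamma_i(A)$. These sets have bounded size.

\emph{Forbidden triples.} Form a graph $G$ on $K$ by joining each $v$ to the elements of $\Gamma(\{v\})$. It has $O(n)$ edges. Call a vertex \emph{heavy} if its degree exceeds $n^{1/4}$; there are $O(n^{3/4})$ of them. We forbid two kinds of triples:
\begin{itemize}
\item paths of $G$ on three vertices whose middle vertex is not heavy;
\item sets $A\cup\{v\}$, where $A$ is an edge of $G$ and $v\in\Gamma(A)$.
\end{itemize}
There are $O(n^{5/4})$ forbidden triples.

The mafia first kills the heavy players and those outside $K$. This takes at most $(1/2-\eps+o(1))n$ turns and leaves at least $\eps n$ players. Then it kills uniformly at random until a set $W$ of $N$ players is left. A night with $k$ players spares a given living triple with probability $1-3/k$, and $k$ falls by two per turn. So the triple lies in $W$ with probability $O(n^{-3/2})$. With probability $1-o(1)$, therefore, $W$ contains no forbidden triple.

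The play so far is independent of $X$. We condition on it, and assume that $W$ contains no forbidden triple.

\emph{Approximate independence.} The components $A_1,\dots,A_k$ of the graph induced on $W$ have size one or two, and each $\Gamma(A_j)$ is disjoint from $W$. By telescoping there is an $i<L$ with
\begin{align*}
\sum_j\big(h_i(A_j)-h_{i+1}(A_j)\big)\le2N/L.
\end{align*}
Let $Y$ be the restriction of $X$ to $\bigcup_j\Gamma_i(A_j)$. This union and $W$ together have at most $r_{i+1}$ elements. Hence
\begin{align*}
\sum_jH(X_{A_j}\mid Y)-H(X_W\mid Y)
&=\sum_j\Big(H(X_{A_j}\mid Y)-H(X_{A_j}\mid Y,X_{A_1},\dots,X_{A_{j-1}})\Big)\\
&\le\sum_j\big(h_i(A_j)-h_{i+1}(A_j)\big)\le2N/L.
\end{align*}
The left-hand side is the mean relative entropy between the law of $X_W$ given $Y$ and the product of its marginals on the blocks $A_j$. By Pinsker's and Jensen's inequalities, their mean total variation distance is at most $\sqrt{N/L}\le\eps/4$.

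\emph{The ending.} For $v\in W$, the variable $P(v\in X\mid Y)$ is at most $p$ and has mean at least $(1-\delta)p$. Call $v$ \emph{weak} if this variable is below $p/2$, which has probability at most $2\delta$. With probability at least $1-8\delta$ there are at most $N/4$ weak players. After the mafia kills them, at least $N/2-1$ players remain. Under the product law, Lemma~\ref{l:pairs} then gives a win with probability at least $1-\eps/4$. Altogether
\begin{align*}
\E\,u_\sigma(X)\ge1-o(1)-\eps/4-8\delta-\eps/4>1-\eps.&\qedhere
\end{align*}
\end{proof}

Lemmas~\ref{l:cont} and~\ref{l:dense} show that $|K(T)|\le(1/2+\eps)n$ for any fixed $p$ and large $n$. Taking $p$ small makes $|T|/n$ as small as we like. Counting the sets $T\cup K(T)$, we obtain the following.

\begin{lemma}\label{l:cover}
Fix $0<\eps\le1/12$ and $\gamma>0$. For large $n$ and every rule there are at most $e^{\gamma n}$ sets, each of size at most $2n/3$, such that every $\eps$-defeated set lies in one of them.
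\end{lemma}

\section{Evolution of a sparse mafia}
\label{s:evolution}

We now lower the density to order $1/\sqrt n$. The mafia hides in a slightly larger random set $R$, whose elements are chosen independently, and kills outside $R$ until $R$ becomes dense. The danger is that the citizens learn to spare $R\setminus X$ and to lynch $X$. We show that the night kills tell them too little for that.

\begin{lemma}\label{l:sparse}
Fix $\eps\in(0,1/3)$ and put $\theta=(\eps/1000)^2$. There is a constant $C_0$ with the following property. Let $p=\theta2^{-J}\ge C_0/\sqrt n$ for an integer $J\ge0$. If $X$ is $p$-full on $K$ and $|K|\ge(1/2+\eps)n$, then $\E\,u_\sigma(X)>1-\eps$.
\end{lemma}

\begin{proof}
The mafia first kills the players outside $K$. We condition on this part of the play, which is independent of $X$. It leads to a night with $n_0\ge\eps n$ players. Put $\nu=n_04^{-J}$. Since $\nu\ge\eps C_0^2/\theta^2$, we may assume that $\nu$ is as large as we wish.

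\emph{The disguise.} Order $K$. Let $\pi_v\le p$ be the conditional probability of $v\in X$, given the restriction of $X$ to the earlier players. Take independent uniform variables $U_v,\xi_v\in[0,1]$ for $v\in K$, and generate $X$ player by player:
\begin{align*}
R=\{v:U_v\le p\},\qquad B_v=\mathbf 1[\xi_v>\pi_v/p],\qquad X=\{v\in R:B_v=0\}.
\end{align*}
This gives the right law. Also $\E B_v\le\delta$. The bit $B_v$ is a function of the variables $\xi$ and of $R\setminus\{v\}$.

The mafia kills in decreasing order of the labels $U_v$. Think of a level $s$ sliding down from $1$. Whenever it meets the label of a living player, he is killed and the next lynch follows at once. For the analysis we let this go on even when one player is left.

Let $W_j$ be the set of living players at level $2^{-j}$. Let $\G_j$ be the history up to that level, including the labels of the night victims. Given $\G_j$, all the variables $U_v,\xi_v$ are still independent, and the labels in $W_j$ are uniform on $[0,2^{-j}]$. Indeed, the history only puts a separate upper bound on each unrevealed label.

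\emph{The number of players.} In the time $\tau=-\ln s$, the number $k$ of living players jumps to $\max(k-2,0)$ at rate $k$. So $e^{2\tau}\max(k-1,0)$ is a supermartingale, and
\begin{align}
\E|W_j|\le n_04^{-j}+1\le2\cdot4^{J-j}\nu\qquad(0\le j\le J).\label{e:pop}
\end{align}
The time at which $k$ falls below $2\nu/3$ is a sum of independent exponential variables with rates $n_0,n_0-2,\dots$. Its mean is $J\ln2+\frac12\ln\frac32+O(1/\nu)$ and its variance is $O(1/\nu)$. Hence $|W_J|\ge2\nu/3$ with probability $1-O(1/\nu)$.

\emph{What the citizens learn.} Let $g_j(v)=\E[B_v\mid\G_j]$, so that $g_0(v)\le\delta$. In Appendix~\ref{a:moment} we show that for every $v$ and $j<J$
\begin{align}
\E\big[\,|g_{j+1}(v)-g_j(v)|^6\bigm|\G_j\big]\le\big(2\theta\,2^{j-J}\big)^3.\label{e:moment}
\end{align}
Since $W_J\subseteq W_j$, H\"older's inequality, \eqref{e:pop} and \eqref{e:moment} give
\begin{align*}
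\E\sum_{v\in W_J}|g_{j+1}(v)-g_j(v)|
&\le(\E|W_J|)^{5/6}\,(\E|W_j|)^{1/6}\big(2\theta\,2^{j-J}\big)^{1/2}\\
&\le2\nu\sqrt{2\theta}\;2^{-(J-j)/6}.
\end{align*}
The sum of these bounds over $j<J$ is at most $24\nu\sqrt\theta$. Given $\G_J$, a player $v\in W_J$ is in $R$ with probability $\theta$, independently of $B_v$. Therefore
\begin{align*}
\E\,|(R\setminus X)\cap W_J|=\theta\,\E\sum_{v\in W_J}g_J(v)\le\theta\nu\big(2\delta+24\sqrt\theta\big).
\end{align*}
By Markov's inequality,
\begin{align}
|(R\setminus X)\cap W_J|<\theta\nu/10\label{e:ghosts}
\end{align}
except with probability $20\delta+240\sqrt\theta<\eps/2$.

\emph{The ending.} Condition on $\G_J$, and assume that $W=W_J$ has at least $2\nu/3$ elements. Apply Lemma~\ref{l:cover} to the continuation $\sigma'$ of the rule on $W$, with parameters $\eps/4$ and $\gamma=\theta/48$. Each of the covering sets misses at least $|W|/3$ players, who are in $R$ independently with probability $\theta$. By the Chernoff bound, fewer than $\theta|W|/6$ of them are in $R$ with probability at most $e^{-\theta|W|/24}$.

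So, except with probability $e^{-\theta|W|/48}$, the set $R\cap W$ has at least $\theta\nu/9$ elements outside each covering set. If \eqref{e:ghosts} holds too, then $X\cap W$ lies in none of them, and $u_{\sigma'}(X\cap W)>1-\eps/4$. Altogether $\E\,u_\sigma(X)\ge1-3\eps/4-O(1/\nu)-e^{-\theta\nu/72}$, which exceeds $1-\eps$ for large $C_0$.
\end{proof}

\section{General solution}
\label{s:general}

We can now describe the mafias against which a rule has a chance. Each of them has $O(\sqrt n)$ members who determine a list of about half of the players containing all the others.

\begin{theorem}\label{t:structure}
For every $\eps\in(0,1/3)$ there is a constant $C$ with the following property. For every rule $\sigma$ on $n$ players there is a map $T\mapsto K(T)$, with $|K(T)|\le(1/2+\eps)n$, such that every set $S$ with $u_\sigma(S)\le1-\eps$ satisfies
\begin{align*}
T\subseteq S\subseteq T\cup K(T)\qquad\text{for some $T$ with }|T|\le C\sqrt n.
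\end{align*}
\end{theorem}

\begin{proof}
For large $n$ choose $p=\theta2^{-J}$ in $[C_0/\sqrt n,\,2C_0/\sqrt n)$ and apply Lemma~\ref{l:cont}. It gives $|T|\le4C_0\sqrt n/\delta$ and a $p$-full set $X$ on $K(T)$ with $\E\,u_\sigma(X)\le1-\eps$. By Lemma~\ref{l:sparse}, $|K(T)|<(1/2+\eps)n$. For bounded $n$ take $T=S$ and $K(T)=\emptyset$, and enlarge $C$.
\end{proof}

\begin{proof}[Proof of the first claim of Theorem~\ref{t:closed}]
Take any $\eps'\in(0,1/3)$ with $2^{1-\eps}(1/2+\eps')<1$. By Theorem~\ref{t:structure}, for every rule the fraction of $m$-element sets which are $\eps'$-defeated is at most
\begin{align}
\sum_{t\le C\sqrt n}\frac{\binom nt\binom{\lfloor(1/2+\eps')n\rfloor}{m-t}}{\binom nm}
\le\sum_{t\le C\sqrt n}\binom mt\Big(\frac{(1/2+\eps')n}{n-t}\Big)^{m-t}
=\big(\tfrac12+\eps'+o(1)\big)^m,\label{e:count}
\end{align}
because $\sqrt n=o(m)$.

Fix a protocol, and let the mafia members speak and vote as citizens would. Let $\omega$ be the public record up to the last answer. Its probability given $S$ equals some $\alpha(\omega)$, independent of $S$, if its answers are true for $S$, and equals $0$ otherwise. Replacing the answers by fair coins shows that $\sum_\omega\alpha(\omega)\le2^b$.

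The law of the players' private coins given $\omega$ does not depend on $S$ either. So $\omega$ determines a rule $\sigma_\omega$, and the mafia can win with probability $u_{\sigma_\omega}(S)$. The probability that $S$ is $\eps'$-defeated for $\sigma_\omega$ is at most $\sum_\omega\alpha(\omega)$ times the bound \eqref{e:count}. Hence the citizens win with probability at most
\begin{align*}
\eps'+2^{(1-\eps)m}\big(\tfrac12+\eps'+o(1)\big)^m=\eps'+o(1).
\end{align*}
Since $\eps'$ can be arbitrarily small, the proof is complete.
\end{proof}

\section{Further remarks}
\label{s:remarks}

The results can be read as limits on the improvement of the square-root law. In the range \eqref{e:regime}, $b$ well-timed questions raise the critical mafia size to $(1+o(1))\sqrt{2nb\ln2}$. With $b=\sqrt n$ this is of order $n^{3/4}$, and the same order is reached by questions in advance in the open game. In the closed game, $\sqrt n$ questions in advance leave the critical size at order $\sqrt n$.

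Two problems remain. First, for questions in advance in the open game we have placed the constant only between $1/(2\ln2)$ and $4$, and the upper bound needs $m\gg\sqrt n\ln n$. Second, the lower bound of Theorem~\ref{t:closed} uses the mafia's right to kill its own members. Theorems~\ref{t:anytime} and~\ref{t:open} and the upper bound of Theorem~\ref{t:closed} hold with or without this right. If it is withdrawn, every night victim is known to be a citizen, and we do not know whether the threshold stays at $m$.

\appendix

\section{Number of mafia members under random lynching}\label{a:lynch}

We derive \eqref{e:lln}. Let $n_t=n-2t$, and let $M_t$ be the number of mafia members after $t$ turns. Let $t_*$ be the last $t$ with $n_t\ge c\mu$. Put $a_t=\prod_{i<t}(1-1/n_i)$, the factor in Migda{\l}'s formula for the mean \cite[Sec.~5]{Migdal}. Uniformly for $t\le t_*$ we have $a_t=(1+o(1))\sqrt{n_t/n}$.

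Stop the process at $t_*$, or earlier if $M_t\ge n_t/2$. Let $Y_t$ indicate that the lynch among $n_t$ players hits the mafia. Whatever happens at night, $M_{t+1}\le M_t-Y_t$. So, up to and including the stopping time,
\begin{align*}
\frac{M_t}{a_t}\le m-D_t,\qquad D_t=\sum_{i<t}\frac{Y_i-M_i/n_i}{a_{i+1}}.
\end{align*}
The stopped process $D$ is a martingale. In particular, the expectation of $M_i$ on the event that we have not yet stopped is at most $ma_i$. The variance of $D$ is thus at most
\begin{align*}
\sum_{i<t_*}\frac{ma_i}{n_ia_{i+1}^2}\le2m\sum_{i<t_*}\Big(\frac1{a_{i+1}}-\frac1{a_i}\Big)\le\frac{2m}{a_{t_*}}=O(n)=o(m^2).
\end{align*}
By Doob's maximal inequality, with probability $1-o(1)$ we have $M_t\le(1+o(1))ma_t=(1+o(1))\sqrt{n_t\mu}$ up to and including the stopping time. As $c>4$, this is below $n_t/2$, so the process is not stopped early.

\section{Sixth moment of $g_{j+1}(v)-g_j(v)$}\label{a:moment}

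We derive \eqref{e:moment} from Bonami's hypercontractive inequality \cite{Bonami}: for independent fair signs $\chi_y$ and real coefficients $c_A$,
\begin{align*}
\Big\|\sum_Ac_A\prod_{y\in A}\chi_y\Big\|_6^2\le\sum_A5^{|A|}c_A^2.
\end{align*}

Everything below is conditional on $\G_j$. The bits $R_y=\mathbf 1[y\in R]$, $y\in W_j$, are independent with mean $q=\theta2^{j-J}<1/6$. Let $F$ be the conditional expectation of $B_v$ given these bits. In the orthonormal product basis,
\begin{align*}
F=g_j(v)+\sum_{\emptyset\ne A\subseteq W_j}\hat F_A\prod_{y\in A}\frac{R_y-q}{\sqrt{q(1-q)}},
\qquad\sum_{A\ne\emptyset}\hat F_A^2\le\frac14,
\end{align*}
where the last bound holds because $0\le F\le1$.

Let $\mathcal H$ be generated by $\G_j$, the numbers $\max(U_y,2^{-j-1})$ for $y\in W_j$, and the independent coins used in later lynches. Then $\G_{j+1}\subseteq\mathcal H$. Put $\chi_y=1$ if $U_y\le2^{-j-1}$, and $\chi_y=-1$ otherwise. These are independent fair signs. Given $\mathcal H$, the bits $R_y$ are independent with means $q(1+\chi_y)$. The remaining variables on which $B_v$ depends stay independent of them and keep their law. Hence
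\begin{align*}
\E[B_v\mid\mathcal H]-g_j(v)=\sum_{A\ne\emptyset}\hat F_A\Big(\frac q{1-q}\Big)^{|A|/2}\prod_{y\in A}\chi_y.
\end{align*}
Since $5q/(1-q)\le6q\le1$, the squared $L^6$ norm of this sum is at most $6q/4\le2q$. Its conditional expectation given $\G_{j+1}$ is $g_{j+1}(v)-g_j(v)$. Conditional expectation does not increase the $L^6$ norm, so \eqref{e:moment} follows.

\end{document}
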